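# A Constant Number of MIR Rounds Approximates Multi-Module Capacitated Lot-Sizing without Backlogging to Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-item multi-module capacitated lot-sizing problem without backlogging, in which any nonnegative integer number of modules of each size may be installed in each period. We prove that for every $\varepsilon>0$ there is a number $r(\varepsilon)$ such that $r(\varepsilon)$ rounds of mixed integer rounding (MIR) cuts, applied to the natural linear relaxation, give a bound of at least $1-\varepsilon$ times the optimal value. This holds for all rational demands and module sizes and all nonnegative linear costs. The number of rounds depends on $\varepsilon$ alone, and not on the horizon, the number of modules, or the data. One round adds all MIR cuts, and the proof gives no explicit value of $r(\varepsilon)$. An example shows that $\varepsilon$ cannot be zero.

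*Keywords.* lot-sizing; multi-module capacities; mixed integer rounding; split closure; integrality gap; cutting planes

## 1. Introduction

Many of the known cutting planes for lot-sizing with modular capacities descend from mixed integer rounding (MIR). Examples are the inequalities obtained by mixing [14], sequential pairing [13], $n$-step MIR [16] and $n$-mixing [21]. MIR cuts are also effective in computation [17].

The theoretical strength of these inequalities has mostly been measured by whether they define facets. A facet cannot be strengthened, but this does not tell us how much of the integrality gap it removes. Nor does it tell us whether longer horizons and more modules call for ever deeper rounding. In this paper, we show that for any fixed relative accuracy they do not.

### 1.1 Literature review and contributions of this paper

The multi-module capacitated lot-sizing problem without backlogging (MMLS-WB) has $m$ periods with rational demands $d_p\ge0$, and $n\ge 1$ modules with rational sizes $\alpha_t>0$. Its feasible set is

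$$X^{MML}=\Big\{(z,x,s)\in\mathbb Z_+^{m\times n}\times\mathbb R_+^m\times\mathbb R_+^{m+1}:\ s_{p-1}+x_p=d_p+s_p,\ \ x_p\le\sum_{t=1}^n\alpha_tz_p^t,\ \ p=1,\dots,m\Big\}.$$

Here $x_p$ is production, $s_p$ is inventory, and $z_p^t$ counts modules. The objective is to minimize

$$\varphi(z,x,s)=h_0s_0+\sum_{p=1}^m\Big(c_px_p+h_ps_p+\sum_{t=1}^nf_p^tz_p^t\Big),\qquad c,h,f\ge0 .$$

We write $P^{MML}$ for the linear relaxation.

Pochet and Wolsey [20] introduced the $(k,l,S,I)$ inequalities for $n=1$. Sanjeevi and Kianfar [21] and Bansal and Kianfar [3] extended them to several modules. Our starting point is the paper of Bansal [2], which gives conditions under which the mixed, paired and $n$-mixed $(k,l,S,I)$ inequalities define facets. Such inequalities are not shallow in general. A mixing inequality on $k$ rows has MIR rank at most $k$ [8], and its rank can be at least $\log_2(k+1)$ [10].

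For general mixed integer sets, Cook, Kannan and Schrijver [7] showed that finitely many rounds need not reach the convex hull. Owen and Mehrotra [19] and Del Pia and Weismantel [9] proved convergence in the limit for each fixed set. These results give no bound that is uniform over a class of problems, and uniform bounds fail in nearby settings. For well-behaved covering polyhedra, one round of split cuts improves the bound by a factor of at most two [5]. For the binary minimum knapsack problem, the gap stays unbounded after any fixed number of Chvátal–Gomory rounds [11].

For single-item capacitated lot-sizing with binary setups, flow-cover inequalities give a factor of two [6], and dynamic programming gives approximation schemes [15]. Neither result bounds a number of cutting plane rounds.

In this paper, we prove that for every $\varepsilon>0$ there is an integer $r(\varepsilon)$ such that the $r(\varepsilon)$-th MIR closure of $P^{MML}$ has value at least $1-\varepsilon$ times the optimum, for every instance and every nonnegative cost vector (Theorem 1). We assume neither divisible sizes, nor the $n$-step MIR conditions, nor Wagner–Whitin costs. The module sizes may even change from period to period. In particular, every valid inequality with nonnegative coefficients has bounded MIR rank once its right-hand side is multiplied by $1-\varepsilon$. To our knowledge, this was not known even for one module.

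The proof shows that any uniform guarantee can be improved by boundedly many further rounds. We slice the objective by unit price and group the slices into random blocks. Within a block, the expensive modules fall into boundedly many classes, and a few rounds have nearly the effect of making the class counts integral. The cheap modules form smaller instances, to which the old guarantee applies. A fixed fraction of the total cost is certified more accurately than before, and this gives the improvement.

### 1.2 Organization of this paper

Section 2 recalls split closures and describes lot-sizing in terms of intervals of demand. Section 3 derives inequalities of bounded rank and defines smaller instances. Section 4 proves the main theorem. Section 5 concludes with an example and open questions.

## 2. Necessary Background

### 2.1 MIR and split closures

Let $P$ be a rational polyhedron whose coordinates $z$ are required to be integral. An *integer form* is a function $\pi z$ with $\pi$ integral. Put $P^{(0)}=P$ and

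$$P^{(r+1)}=\bigcap_{\pi,\,\pi_0\ \text{integral}}\operatorname{conv}\Big(\big(P^{(r)}\cap\{\pi z\le\pi_0\}\big)\cup\big(P^{(r)}\cap\{\pi z\ge\pi_0+1\}\big)\Big).$$

This is the iterated split closure. It coincides with the iterated MIR closure [18], and every $P^{(r)}$ is a rational polyhedron [7].

### 2.2 Lot-sizing in terms of intervals

An *instance* consists of the following data:

- demand *units* $1,\dots,D$, where $D\ge0$;
- a *top price* $\Lambda\ge 0$ and a *baseline* $\Lambda\ge H_1\ge\dots\ge H_D\ge0$;
- finitely many *items* $j$, each with a release $\rho_j\in\{0,\dots,D-1\}$, an integer size $\alpha_j\ge1$, a setup cost $f_j\ge0$, and a price $\gamma_j\ge H_{\rho_j+1}$.

An item stands for one module type in one period, and the baseline encodes holding costs (see Section 4.3). The *rate* of $j$ is $\bar\gamma_j=f_j/\alpha_j+\gamma_j$.

The interval $I=(i,i']=\{i+1,\dots,i'\}$ is *admissible* for $j$ if $\rho_j\le i<i'\le\min\{i+\alpha_j,D\}$. A *batch* of $j$ serves such an interval at cost $f_j+\sum_{i\in I}(\gamma_j-H_i)$. Any unit $i$ may instead be *purchased* at cost $\Lambda-H_i$. A *plan* partitions a set of units into batches and purchases, and may use any number of batches of each item. Let $V(i)$ be the least cost of a plan for $(0,i]$, and let $\mathrm{OPT}=V(D)$.

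A *potential* is a vector $\nu\in\mathbb R_+^D$ such that $\nu_i\le\Lambda-H_i$ for all $i$, and

$$\nu(I):=\sum_{i\in I}\nu_i\le f_j+\sum_{i\in I}(\gamma_j-H_i)\quad\text{whenever $I$ is admissible for $j$}.$$

Potentials form a convex set containing $0$. Since $V$ is nondecreasing, $\nu_i=V(i)-V(i-1)$ is a potential of total weight $\mathrm{OPT}$. With any potential we associate $U(i)=\sum_{i'\le i}(\nu_{i'}+H_{i'})$. Using $\lceil (i'-i)/\alpha_j\rceil$ batches gives

$$U(i')-U(i)\le f_j+\bar\gamma_j(i'-i)\qquad(\rho_j\le i\le i'\le D).\tag{1}$$

A *corner* is a pair $(\theta,\mu)$ with $\theta\in\{0,\dots,D\}$ and $0\le\mu\le\Lambda$ such that

$$(\mu-\gamma_j)\min\{\alpha_j,\theta-\rho_j\}\le f_j\quad\text{whenever }\rho_j<\theta .$$

Its *area* is $\sum_{i\le\theta}(\mu-H_i)^+$. Let $\nu^c_i=(\mu-H_i)^+$ for $i\le\theta$, and $\nu^c_i=0$ otherwise. Then $\nu^c$ is a potential, because $(\mu-H_i)^+\le(\mu-\gamma_j)^++\gamma_j-H_i$ for $i>\rho_j$. The definition also gives

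$$\rho_j<\theta\ \text{ and }\ \bar\gamma_j<\mu\quad\Longrightarrow\quad(\mu-\gamma_j)(\theta-\rho_j)\le f_j.\tag{2}$$

## 3. Valid Inequalities of Bounded Rank

### 3.1 Inequalities that depend on few module counts

Throughout this subsection, $N=(N_1,\dots,N_q)$ is a vector of integer forms that are nonnegative on $P$. The first lemma reduces large coefficients. It uses simultaneous Diophantine approximation in the spirit of Frank and Tardos [12].

**Lemma 1.** *For every $\bar N\in\mathbb Z_+^q$ there is a constant $A$, depending only on $\bar N$, with the following property. Let $\phi$ be affine and nonnegative on $P$. If $\phi+a\cdot(N-\bar N)\ge1$ on $P$ for some $a\in\mathbb R^q_+$, then $\phi+a'\cdot(N-\bar N)\ge1$ on $P^{(q)}$ for some $a'\in[0,A]^q$.*

*Proof.* For $a,a'\ge0$, write $a\to a'$ if the inequality with $a'$ is a split cut for $\{(\phi,N)\ge0:\phi+a\cdot(N-\bar N)\ge1\}$. We prove the following claim by induction on $d$.

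*If a sequence in $\mathbb R_+^q$ stays within bounded distance of a rational subspace $\mathcal V$ of dimension at most $d$, then some subsequence can be taken to a bounded sequence in at most $d$ steps $\to$.*

The case $\mathcal V=\mathbb R^q$ implies the lemma. Indeed, if no $A$ existed, we could choose a sequence whose $l$-th term cannot be taken into $[0,l]^q$ in at most $q$ steps.

The claim is clear if there is a bounded subsequence, and hence for $d=0$. Otherwise we may assume that $\|a\|\to\infty$ and $a/\|a\|\to\bar a\in\mathcal V$ along the sequence. Let $\varrho$ be twice the ratio of the largest to the smallest positive entry of $\bar a$. Fix an integer $C\ge1+\varrho\|\bar N\|_1$.

Apply Dirichlet's theorem in the lattice of integer vectors of $\mathcal V$ that vanish outside the support of $\bar a$. It gives arbitrarily long lattice vectors arbitrarily close to the ray $\mathbb R_+\bar a$. We can therefore fix an integral $\pi\in\mathcal V$, $\pi\ge0$, whose positive entries have ratios at most $\varrho$, such that all late terms of the sequence satisfy

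$$a=\beta\pi+e,\qquad e\perp\pi,\qquad 2C\|e\|_1\le\beta .$$

Put $\beta'=C\|e\|_1+1$ and $a'=\beta'\pi+e$. Since $\beta\to\infty$, eventually $\beta'\le\beta$. Also $a'\ge0$, because $e_i=a_i\ge0$ when $\pi_i=0$, and $\beta'\pi_i\ge|e_i|$ otherwise.

Let $w=N-\bar N$. If $\pi w\le0$, then $a'w\ge aw$. Suppose that $\pi w\ge1$. For $\pi_i>0$ we have $N_i\le\pi N/\pi_i$, so $|w_i|\le\pi w+\varrho\|\bar N\|_1$. For $\pi_i=0$ we have $e_iw_i\ge-e_i\|\bar N\|_1$. Hence $ew\ge-C\|e\|_1\,\pi w$, and so $a'w\ge\pi w\ge1$. This proves $a\to a'$.

Pass to a subsequence on which $e$ has a constant sign vector $\varsigma$. The vectors $e$ stay within bounded distance of $\mathcal V\cap\pi^\perp$. So the vectors $a'$ stay within bounded distance of its image under $e\mapsto C(\varsigma\cdot e)\pi+e$. This image is a rational subspace of dimension at most $d-1$, and induction applies. $\square$

**Lemma 2.** *For every $q$ and $\delta\in(0,1)$ there is an integer $R$ with the following property. Let $\Phi$ be affine and nonnegative on $P$. Let $\ell>0$, $w\le\ell$ and $c\in[\delta\ell,4\ell]^q$. Suppose that*

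$$\Phi(y)+c\cdot\bar N\ge w\quad\text{for all }y\in P\text{ and all integral }\bar N\ge N(y).$$

*Then $\Phi+c\cdot N\ge w-\delta\ell$ on $P^{(R)}$.*

*Proof.* We may assume that $\ell=1$, $q\ge1$ and $w>\delta$. Let $\bar N\in\mathbb Z_+^q$ satisfy $c\bar N<w$, so that its entries are below $1/\delta$. Consider the linear program $\min\{\Phi(y):y\in P,\ N(y)\le\bar N\}$. Duality, or Farkas' lemma if it is infeasible, gives $a\ge0$ with $\Phi+a(N-\bar N)\ge w-c\bar N$ on $P$.

Apply Lemma 1 to $\phi=\Phi/(w-c\bar N)$. For a constant $A=A(q,\delta)$ we obtain

$$\Phi+cN\ge w-(A+4)\|N-\bar N\|_1\quad\text{on }P^{(q)}.$$

This also holds when $c\bar N\ge w$, since $\Phi\ge0$.

Put $\zeta=\delta/(2q(A+4))$. Call a point *settled* if every $N_i$ is within $\zeta$ of an integer, or if some $N_i$ exceeds $1/\delta$. Settled points of $P^{(q)}$ satisfy $\Phi+cN\ge w-\delta/2$.

Start from $y\in P^{(q+l)}$ and take at most $l$ random steps, stopping at a settled point. At an unsettled point, choose an $N_i$ at distance more than $\zeta$ from the integers. The point is a convex combination of two points of the previous closure, one on each side of the split on $N_i$. Move to one of them, using the coefficients as probabilities.

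The convex function $\sum_ie^{-N_i}$ takes values in $[0,q]$. Each step raises its expectation by at least $\eta=e^{-1/\delta-1}\zeta/4$. So the final point is unsettled with probability at most $q/(l\eta)$, which is at most $\delta/2$ for a suitable $l=l(q,\delta)$. The final point lies in $P^{(q)}$ and has mean $y$. As $\Phi+cN$ is affine and nonnegative, its value at $y$ is at least $(1-\delta/2)(w-\delta/2)\ge w-\delta$. $\square$

### 3.2 Inequalities for price layers

A *model* of an instance consists of a rational polyhedron $P$, a distinct integer variable $z_j$ for each item, and affine functions $v_\lambda$ for $0\le\lambda<\Lambda$. The map $\lambda\mapsto v_\lambda$ is a step function. We require that $z_j\ge0$ on $P$ and that

$$v_\lambda+\sum_{j:\ \rho_j<i,\ \gamma_j\le\lambda}\alpha_jz_j\ge i\quad\text{on }P\qquad(0\le i\le D,\ \ 0\le\lambda<\Lambda).\tag{3}$$

One should think of $v_\lambda$ as the supply obtained at prices above $\lambda$. The polyhedron may have further variables, integer or continuous. With $a(\lambda)=|\{i:H_i>\lambda\}|$, the *cost* of the model is the affine function

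$$C=\sum_jf_jz_j+\int_0^\Lambda\big(v_\lambda-a(\lambda)\big)\,d\lambda .$$

For $i\le a(\lambda)$ the sum in (3) is empty. Hence $v_\lambda\ge a(\lambda)$ and $C\ge0$ on $P$.

**Restrictions.** Choose units $(\theta,\theta']$, levels $0\le\lambda'\le\lambda\le\Lambda$, and a set $J'$ of items with $\theta\le\rho_j<\theta'$. The *restricted instance* has these units, renumbered from $1$, and these items. Its top price is $\lambda-\lambda'$, its baseline is $H_i'=\min\{\lambda-\lambda',(H_i-\lambda')^+\}$, and its prices are $\gamma_j'=(\gamma_j-\lambda')^+$. Its setup costs will be specified each time. The same polyhedron $P$ is a model of it, with

$$v'_{\mu-\lambda'}=v_\mu-\theta+\sum_{j\notin J':\ \rho_j<\theta',\ \gamma_j\le\mu}\alpha_jz_j\qquad(\lambda'\le\mu<\lambda).\tag{4}$$

If $\bar\gamma_j\ge\lambda'$, the *reduced cost* of $j$ is $\bar f_j=f_j-\alpha_j(\lambda'-\gamma_j)^+\ge0$.

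**Lemma 3.** *Let $\sigma\ge0$, and let $U$ come from a potential of the original instance. Suppose that each $j\in J'$ either keeps its setup cost, or has $f_j\le\sigma$ and $\bar\gamma_j\ge\lambda'$ and is given its reduced cost. Then the optimum $\mathrm{OPT}'$ of the restricted instance satisfies*

$$\mathrm{OPT}'+\sum_{\theta<i\le\theta'}H'_i\ \ge\ \min_{\theta\le i\le\theta'}\big[\lambda(i-\theta)+U(\theta')-U(i)\big]-\lambda'(\theta'-\theta)-\sigma .$$

*Proof.* Put $U_0(i)=U(i)-\lambda'i$ and

$$U_1(i)=\min\Big\{U_0(\theta')-\sigma,\ \min_{i\le i^*\le\theta'}U_0(i^*)\Big\}.$$

Let $(i,i']$ be admissible for $j\in J'$ in the restricted instance, and let $f_j'$ be the new setup cost. We claim that $U_1(i')-U_1(i)\le f'_j+\gamma'_j(i'-i)$. The left side is zero unless $U_1(i)=U_0(i^*)$ for some $i\le i^*<i'$. Given such an $i^*$, there are three cases.

- If $f'_j=f_j$, then $U_1(i')\le U_0(i')\le U_0(i^*)+f_j+\gamma_j'(i'-i)$.
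- If $f_j'<f_j$ and $i^*+\alpha_j\le\theta'$, then $U_1(i')\le U_0(i^*+\alpha_j)\le U_0(i^*)+\bar f_j$.
- If $f_j'<f_j$ and $i^*+\alpha_j>\theta'$, then $\gamma_j<\lambda'$ and $(i^*,\theta']$ is admissible. So $U_1(i')\le U_0(\theta')-\sigma\le U_0(i^*)$.

This proves the claim. Moving all purchases of a plan to the front shifts its batches to the right, which preserves admissibility and total cost. So some optimal plan purchases exactly a prefix $(\theta,i]$. Summing the claim over its batches gives

$$\mathrm{OPT}'+\textstyle\sum H'\ge(\lambda-\lambda')(i-\theta)+U_1(\theta')-U_1(i).$$

It remains to use $U_1(\theta')=U_0(\theta')-\sigma$ and $U_1(i)\le U_0(i)$. $\square$

The next lemma approximates the $(l,S)$ inequalities of [4]. Its induction is the one underlying sequential pairing [13].

**Lemma 4.** *Let $\sigma\ge0$. Suppose that every item satisfies $f_j\ge(\Lambda-\gamma_j)(D-\rho_j)$ or $\Lambda(D-\rho_j)\le\sigma$. Then, for every model and every $q\ge1$,*

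$$C\ge(1-1/q)\sum_{i=1}^D(\Lambda-H_i)-\sigma\quad\text{on }P^{(q)}.$$

*Proof.* Let $D'$ be the minimum of $D$ and the releases of the items of the second kind. Fix $\lambda$ with $a(\lambda)<D'$. Put $\Delta=(D'-a(\lambda))/q$ and $t_l=a(\lambda)+l\Delta$. Let $N_l$ be the sum of the $z_j$ with $\gamma_j\le\lambda$ and $\rho_j<t_l$.

We claim that $v_\lambda+\Delta(N_1+\dots+N_l)\ge t_l$ on $P^{(l)}$ for $l<q$. This holds for $l=0$. For $l\ge 1$, it follows from (3) if $N_l\le0$, and from the previous inequality if $N_l\ge1$.

For $l=q-1$ the coefficient of $z_j$ is at most $D'-\rho_j$. Therefore

$$v_\lambda-a(\lambda)+\sum_{j:\ \rho_j<D',\ \gamma_j\le\lambda}(D-\rho_j)z_j\ge(1-1/q)\big(D'-a(\lambda)\big).$$

This is also true when $a(\lambda)\ge D'$. Integrate over $\lambda$ and use $\Lambda(D-D')\le\sigma$. $\square$

## 4. Multi-Module Capacitated Lot-Sizing Problem without Backlogging

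Call a pair $(r,g)$ *attained* if $C\ge(1-g)\mathrm{OPT}$ on $P^{(r)}$ for every instance and every model. The pair $(0,1)$ is attained. In this section, we show how to lower $g$.

### 4.1 An inequality for one block

The following proposition improves an attained bound in two ways, up to small errors. It discounts the expensive setups, and it gains a fraction of the area of a corner.

**Proposition 1.** *Let $(r,g)$ be attained, with $0<g\le1$, and let $0<\beta\le1$. There is an $r'=r'(r,g,\beta)$ with the following property. Take any instance and model, any $\ell>0$, any $0\le w\le\min\{\mathrm{OPT},\ell\}$, and any corner $(\theta,\mu)$ of area $S\le\ell$. Then*

$$(1+\beta)\,C-\frac g2\sum_{j:\ f_j\ge\beta\ell}f_jz_j\ \ge\ (1-g)w+\frac g4S-\beta\ell\quad\text{on }P^{(r')}.$$

*Proof.* **Step 1: a gap in the setup costs.** Let $\Gamma=768/(g\beta)$. Consider the values $\sigma=\beta\ell\,\Gamma^{-l}$ for $l=1,\dots,\lceil\Gamma/\beta\rceil$. The ranges $(\sigma,\Gamma\sigma)$ are disjoint. So, at any given point of $P$, one of these values has the property that raising all setup costs in $(\sigma,\Gamma\sigma)$ to $\Gamma\sigma$ increases $C$ by at most $\beta C$. Raising setup costs preserves the corner and the bound $w\le\mathrm{OPT}$.

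We may thus fix one of these values of $\sigma$, and assume that every item is either *cheap* ($f_j\le\sigma$) or *big* ($f_j\ge\Gamma\sigma$). Since $\Gamma\sigma\le\beta\ell$, it suffices to prove

$$C-\frac g2\sum_{j\text{ big}}f_jz_j\ge(1-g)w+\frac g4S-\beta\ell\tag{5}$$

after a number of rounds that depends only on $r,g,\beta$. Put $u=24\sigma/\beta$. Big items have $f_j\ge32u/g$. Moreover $u\le\ell$, and $\ell/u$ is bounded in terms of $g$ and $\beta$.

**Step 2: cells.** Let $\nu$ be a potential of total weight $w$, and put

$$\omega=(1-g)\nu+\frac g4\nu^c .$$

Then $\omega/(1-3g/4)$ is a potential. The total weight of $\omega$ is $|\omega|=(1-g)w+gS/4\le\ell$.

Let $\theta^-$ be the minimum of $\theta$ and the releases of the cheap items of rate below $\mu$. Partition the units greedily into intervals, each of which is a singleton or has $\omega$-weight at most $u$. Add breakpoints at $\theta^-$ and $\theta$, and at $\theta^-+1$ if $\theta^-<\theta$. This gives *cells* $E_k=(\theta_k,\theta_{k+1}]$, $0\le k<K$, with $K\le2\ell/u+4\le6\ell/u$. Hence

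$$2K\sigma\le\beta\ell/2.\tag{6}$$

For $0\le k\le K$, let $\lambda_k$ be the minimum of $\Lambda$ and the rates of the cheap items with $\rho_j<\theta_k$. Put $\lambda_{K+1}=0$ and $\Lambda_k=[\lambda_{k+1},\lambda_k)$. Note that $\lambda_0=\Lambda$, and that $\lambda_k\ge H_i$ for $i\ge\theta_k$. For $i\in E_k$ put $\underline p_i=\max\{\lambda_{k+1},H_i\}$, and define

$$F_k=\sum_{i\in E_k}(\underline p_i-H_i),\qquad A_k=\sum_{i\in E_k}(\lambda_k-\underline p_i),\qquad T_k=\big(\omega(E_k)-F_k-2\sigma\big)^+ .$$

By (1), or by the top price if $\lambda_k=\Lambda$, every potential satisfies

$$U(i)-U(\theta_k)\le\sigma+\lambda_k(i-\theta_k)\qquad(i\ge\theta_k).\tag{7}$$

In particular,

$$\omega(E_k)\le(1-3g/4)(\sigma+A_k+F_k),\tag{8}$$

and so $T_k\le A_k$. If $E_k$ is a singleton, then (7) also holds with $\lambda_{k+1}$ in place of $\lambda_k$, which gives $T_k=0$. Therefore $T_k\le u$ for every $k$.

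**Step 3: one inequality per cell.** Let $J_k$ consist of the cheap items with $\bar\gamma_j\in\Lambda_k$ and $\rho_j<\theta_{k+1}$. They have $\rho_j\ge\theta_k$ by the definition of $\lambda_k$. Restrict to the units $E_k$, the levels $\lambda_{k+1}\le\lambda_k$, and the items $J_k$ with their reduced costs. Let $C_k$ be the cost of the restricted model. We claim that

$$C_k\ge T_k\quad\text{on }P^{(r_1)},\qquad r_1=\max\{r,\lceil2/g\rceil\}.\tag{9}$$

This is trivial if $T_k=0$, and hence for singletons.

Suppose that $\theta_{k+1}\le\theta^-$ or $\theta_k\ge\theta$. Then $\nu^c(E_k)\le F_k$. By Lemma 3 and (7), the restricted optimum is at least $\nu(E_k)-F_k-2\sigma$. As $(r,g)$ is attained,

$$C_k\ge(1-g)\big(\nu(E_k)-F_k-2\sigma\big)\ge\omega(E_k)-F_k-2\sigma .$$

The remaining cells have $\theta^-<\theta_k<\theta_{k+1}\le\theta$, so $\lambda_k<\mu$. By (2), every $j\in J_k$ satisfies

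$$(\lambda_k-\gamma_j)(\theta_{k+1}-\rho_j)\le f_j\le\sigma .$$

In the restricted instance, $j$ is therefore of the first kind in Lemma 4 if $\gamma_j\ge\lambda_{k+1}$, and of the second kind otherwise. Thus $C_k\ge(1-g/2)A_k-\sigma$, and (8) completes the proof of (9).

For $\lambda\in\Lambda_k$, $0\le k\le K$, define

$$\tilde v_\lambda=v_\lambda+\sum_{j\text{ cheap}:\ \bar\gamma_j\ge\lambda_k,\ \gamma_j\le\lambda}\alpha_jz_j,\qquad B_\lambda(i)=\sum_{j\text{ big}:\ \rho_j<i,\ \gamma_j\le\lambda}\alpha_jz_j .$$

With $J_K=\emptyset$, put

$$\Phi_k=\sum_{j\in J_k}\bar f_jz_j+\int_{\Lambda_k}\tilde v_\lambda\,d\lambda,\qquad \Phi=\sum_{k=0}^K\Phi_k-\sum_iH_i .$$

A cheap item with rate in $\Lambda_k$ adds $\alpha_j(\lambda_{k+1}-\gamma_j)^+z_j$ to the integrals. A cheap item with rate at least $\Lambda$ adds $\alpha_j(\Lambda-\gamma_j)^+z_j$. In both cases its total contribution, including any reduced cost, is at most $f_jz_j$. Hence

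$$0\le\Phi\le C-\sum_{j\text{ big}}f_jz_j\quad\text{on }P.\tag{10}$$

Let $\underline n(\lambda)=|\{i:\underline p_i>\lambda\}|$. On $\Lambda_k$ this equals $\max\{\theta_k,a(\lambda)\}$. From (3), and from (4) and (9), we obtain on $P^{(r_1)}$

$$\tilde v_\lambda\ge i-B_\lambda(i)\qquad(0\le i\le\underline n(\lambda)),\tag{11}$$

$$\Phi_k\ge T_k+\int_{\Lambda_k}\big(\underline n(\lambda)-B_\lambda(\theta_{k+1})\big)\,d\lambda\qquad(k<K).\tag{12}$$

**Step 4: classes of big items.** Put $\hat f_j=\min\{f_j,4\ell\}$. Two big items belong to the same *class* if the following data agree:

- the *release cell*, which is the cell containing $\rho_j+1$;
- the set of pairs $(k,k')$ with $\alpha_j\ge\theta_{k'}-\theta_k$;
- the number $\lfloor\hat f_j/u\rfloor$.

The number of classes is bounded in terms of $g$ and $\beta$. For a class $G$, put $N_G=\sum_{j\in G}z_j$ and $c_G=(1-g/2)\min_{j\in G}\hat f_j$. Since $\hat f_j\ge32u/g$,

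$$(1-3g/4)\hat f_j\le c_G-7u\qquad(j\in G).\tag{13}$$

We will show that

$$\Phi(y)+c\cdot\bar N\ge|\omega|-\beta\ell/2\quad\text{for all }y\in P^{(r_1)}\text{ and all integral }\bar N\ge N(y).\tag{14}$$

Then Lemma 2, applied to $P^{(r_1)}$ with $\delta=\min\{\beta/2,u/\ell\}$, gives $\Phi+cN\ge|\omega|-\beta\ell$ after boundedly many more rounds. By (10), this implies (5).

Fix $y$ and $\bar N$, and let $Z=\sum_G\bar N_G$. Call a cell *active* if it is the release cell of a class with $\bar N_G\ge1$. At most $Z$ cells are active. If $E_k$ is inactive, then $B_\lambda$ is constant on $[\theta_k,\theta_{k+1}]$.

**Step 5: replacing cheap items by unit prices.** As $T_k\le A_k$, we can choose $\xi_k\in[\lambda_{k+1},\lambda_k]$ such that the numbers $p_i=\max\{\underline p_i,\xi_k\}$, $i\in E_k$, satisfy $\sum_{i\in E_k}(p_i-\underline p_i)=T_k$. The sequence $p$ is nonincreasing, and

$$\sum_{i\in E_k}(p_i-H_i)\ge\omega(E_k)-2\sigma.\tag{15}$$

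Put $n(\lambda)=|\{i:p_i>\lambda\}|$ and $\Delta(\lambda)=\max_{0\le i\le n(\lambda)}(i-B_\lambda(i))$. We claim that

$$\Phi\ge\int_0^\Lambda\Delta(\lambda)\,d\lambda-\sum_iH_i-2Zu.\tag{16}$$

We have $\int_{\Lambda_k}(n-\underline n)=T_k$ for $k<K$, and $n=\underline n$ on $\Lambda_K$. So (11) gives $\Phi_k\ge\int_{\Lambda_k}\Delta-u$ for all $k$, with no loss for $k=K$. It suffices to show that at most $Z$ inactive cells incur a loss.

Define

$$e_\lambda(i)=\max_{0\le i'\le i}\big[B_\lambda(i)-B_\lambda(i')-(i-i')\big]\ge0 .$$

This is the unused capacity, after unit $i$, of the big items of price at most $\lambda$. It is nondecreasing in $\lambda$. If $E_k$ is inactive, then $e_\lambda(\theta_{k+1})=(e_\lambda(\theta_k)-|E_k|)^+$ for all $\lambda$, and

$$\Delta(\lambda)=\max\{\theta_k+e_\lambda(\theta_k),\,n(\lambda)\}-B_\lambda(\theta_{k+1})\qquad(\lambda\in\Lambda_k).$$

If $e_\lambda(\theta_k)=0$ throughout $\Lambda_k$, then (12) gives $\Phi_k\ge\int_{\Lambda_k}\Delta$. If $e_\lambda(\theta_k)\ge|E_k|$ throughout $\Lambda_k$, then the maximum defining $\Delta(\lambda)$ is attained at some $i\le\theta_k$, and (11) gives the same bound.

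Call any other inactive cell *mixed*. At the end of a mixed cell $E_k$ we have $e_\lambda=0$ for all $\lambda<\lambda_{k+1}$, and this persists until the next active cell. So an active cell lies between any two mixed cells. Since $e_\lambda(0)=0$, an active cell also precedes the first mixed cell. Hence at most $Z$ cells are mixed, which proves (16).

**Step 6: forming batches.** Consider the following transportation problem. Big item $j$ is a source of capacity $\alpha_jz_j$ and price $\gamma_j$ that can serve the units $i>\rho_j$. Each unit $i$ also has a private source of capacity $1$ and price $p_i$.

By the max-flow min-cut theorem, the sources of price at most $\lambda$ can ship at most $D-\Delta(\lambda)$, and this amount is attained. Add the sources in order of price, augmenting to a maximum flow each time. Augmentation never reduces the outflow of a source. So the final flow serves all units at cost $\int_0^\Lambda\Delta$. Let $x_j$ be the amount shipped by item $j$.

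Now regard $(0,D]$ as a real interval, and $\omega,p,H$ as densities that are constant on each unit. Take the big items in order of release. Give item $j$ an interval $I_j$ of length $x_j$, starting at the later of $\rho_j$ and the end of the previous interval, and truncated at $D$. Let $Y$ be the uncovered set.

For every integer $i$, the measure of $Y\cap(0,i]$ is $\max_{i'\le i}\big(i'-\sum_{\rho_j<i'}x_j\big)$. This is at most the private supply to the units $(0,i]$ in the flow. Since $p$ is nonnegative and nonincreasing,

$$\int_0^\Lambda\Delta-\sum_iH_i\ \ge\ \sum_j\int_{I_j}(\gamma_j-H)+\int_Y(p-H).\tag{17}$$

All integrands on the right are nonnegative.

For an active cell $E_k$, let $\hat\theta_k=\theta_k$ if $E_k$ is a singleton, and $\hat\theta_k=\theta_{k+1}$ otherwise. Every item with release cell $E_k$ has $\rho_j\le\hat\theta_k$. So the parts of their intervals to the right of $\hat\theta_k$ form a single interval, which we call a *run*. Reordering the items within a run does not change its cost.

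We can therefore cut the runs into $Z$ *pieces*, possibly empty, of which $\bar N_G$ belong to class $G$ and have length at most $\max_{j\in G}\alpha_j$. Let $I$ be a piece of class $G$, and let $j$ be an item of least price in $G$. We claim that

$$\omega(I)\le2u+(1-3g/4)\hat f_j+\int_I(\gamma_j-H).\tag{18}$$

Round both endpoints of $I$ by $x\mapsto\lfloor x+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. This preserves both sides of (18) in expectation. It also preserves the integer bound on the length, and keeps $I$ to the right of $\hat\theta_k$. So we may assume that the endpoints are integers.

Remove from $I$ the at most two cells that it meets only in part. They are not singletons, so they have total weight at most $2u$. What remains is empty or, by the definition of a class, admissible for $j$. This gives (18) if $\hat f_j=f_j$. If $\hat f_j=4\ell$, then (18) follows from $\omega(I)\le\ell$.

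By (13) and (18), the pieces contribute at least $\omega(\text{runs})-c\bar N+5Zu$ to the right side of (17).

A point outside the runs lies in $Y$ or in an active cell that is not a singleton. Discard every non-singleton cell that is active or has an endpoint of a run in its interior. These cells have total weight at most $3Zu$. Every other cell is a singleton, lies inside a run, or lies inside $Y$. Hence (15) and (6) give

$$\int_Y(p-H)\ge|\omega|-\omega(\text{runs})-3Zu-\beta\ell/2 .$$

So the right side of (17) is at least $|\omega|-c\bar N+2Zu-\beta\ell/2$. Together with (16), this proves (14). $\square$

### 4.2 Decomposition into blocks

We now cut an arbitrary instance into blocks and apply Proposition 1 to each. The random choice of boundaries is a form of the shifting technique [1]. The discount in Proposition 1 pays for items that appear in several blocks, and the corners supply the gain.

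**Proposition 2.** *For every $\varepsilon\in(0,1]$ there is an $\varepsilon'>0$ with the following property. If $(r,g)$ is attained and $\varepsilon\le g\le1$, then $(r',g-\varepsilon')$ is attained for some $r'$.*

*Proof.* Set

$$M=\lceil176/\varepsilon\rceil,\qquad Q=M2^M,\qquad\kappa=\frac1{100Q},\qquad\delta=\frac{\varepsilon\kappa}{3072},\qquad\beta=\frac\delta{3Q}.$$

Let $r'=r'(r,g,\beta)$ be given by Proposition 1. Take an instance with $\mathrm{OPT}>0$ and a model of it. Let $U(i)=V(i)+\sum_{i'\le i}H_{i'}$.

**Step 1: the price curve.** For $0\le\lambda\le\Lambda$, let $\Psi(\lambda)=\max_{0\le i\le D}(U(i)-\lambda i)$, and let $b(\lambda)$ be the largest maximizer. The function $b$ is nonincreasing and left-continuous, with $b(0)=D$ and $b\ge a$. Also $\Psi(\Lambda)=0$. Define

$$W(\lambda)=\Psi(\lambda)-\sum_i(H_i-\lambda)^+=\int_\lambda^\Lambda(b-a),\qquad S(\lambda)=\sum_{i\le b(\lambda)}(\lambda-H_i)^+=\int_0^\lambda\big(b(\lambda)-a(\mu)\big)^+d\mu .$$

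Then $W$ is continuous and nonincreasing, with $W(0)=\mathrm{OPT}$ and $W(\Lambda)=0$. Moreover $W(\lambda)+S(\lambda)=V(b(\lambda))\le\mathrm{OPT}$.

The pair $(b(\lambda),\lambda)$ is a corner, of area $S(\lambda)$. Indeed, if $\rho_j<b=b(\lambda)$ and $x=\min\{\alpha_j,b-\rho_j\}$, then $\lambda x\le U(b)-U(b-x)\le f_j+\gamma_jx$.

For each item put $\lambda_j^-=\gamma_j+f_j/(M\alpha_j)\le\bar\gamma_j$. If $\lambda_j^-\le\lambda'\le\lambda$ and $b(\lambda)>\rho_j$, then

$$W(\lambda')-W(\lambda)\le f_j+MS(\lambda')+S(\lambda).\tag{19}$$

To see this, note that $\bar\gamma_j-\lambda'\le M(\lambda'-\gamma_j)$ and $(\lambda'-\gamma_j)(b(\lambda')-\rho_j)\le S(\lambda')$. So (1) gives $\Psi(\lambda')\le U(\rho_j)-\lambda'\rho_j+f_j+MS(\lambda')$. On the other hand, $\Psi(\lambda)\ge U(\rho_j)-\lambda\rho_j$. Subtracting, and using $\int_{\lambda'}^\lambda(\rho_j-a)\le S(\lambda)$, proves (19).

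**Step 2: random blocks.** For $0\le\tau\le\mathrm{OPT}$, define the local scale

$$L(\tau)=\max_\lambda\big(S(\lambda)-\kappa|\tau-W(\lambda)|\big).$$

The maximum exists because $S$ is upper semicontinuous. The function $L$ is $\kappa$-Lipschitz, and $S(\lambda)\le L(W(\lambda))\le\mathrm{OPT}$.

It is also positive. Every $\tau$ lies in a nondegenerate interval $[W(\lambda),W(\lambda')]$ with $b$ constant on $(\lambda',\lambda]$. Then $S(\lambda)\ge W(\lambda')-W(\lambda)$, and so $L(\tau)\ge(1-\kappa)S(\lambda)>0$.

Put $\tau_0=0$, $L_k=L(\tau_k)$ and $\tau_{k+1}=\min\{\tau_k+L_k,\mathrm{OPT}\}$, and stop at $\tau_{\bar k}=\mathrm{OPT}$. Choose levels $\Lambda=\mu_0>\dots>\mu_{\bar k}=0$ with $W(\mu_k)=\tau_k$. Since $|L_{k+1}/L_k-1|\le\kappa$,

$$\tfrac12\le L_k/L_{k'}\le2\quad\text{whenever }|k-k'|\le40Q.\tag{20}$$

Choose $t$ uniformly from $\{M,2M,4M,\dots,2^{M-1}M\}$, and then a residue modulo $t$ uniformly. The *cuts* are the indices $0<k<\bar k$ with this residue. They divide $[0,\bar k]$ into *blocks* $B=[k,k']$ with $k'-k\le t$. For such a block put

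$$L_B=L_k,\qquad w_B=\tau_{k'}-\tau_k,\qquad\sigma_B=3\delta L_B .$$

Then $w_B\le2tL_B\le QL_B$, $\sum_Bw_B=\mathrm{OPT}$, and $\sum_BL_B\le2\,\mathrm{OPT}$.

For an item $j$, let $k_j$ be the first index with $b(\mu_k)>\rho_j$. Let $K_j=\{k\ge k_j:\mu_k>\lambda_j^-\}$. This is a possibly empty interval of indices, and it does not contain $\bar k$. Say that $j$ *meets* $B=[k,k']$ if $k'\ge k_j$ and $\mu_k>\lambda_j^-$. The blocks met by $j$ are consecutive. The first contains $k_j$, and each later one begins at a cut in $K_j$. By (19),

$$\tau_k-\tau_{k_j}\le f_j+ML_k+L_{k_j}\qquad(k\in K_j).\tag{21}$$

Multiplying by $\kappa$ bounds $|L_k-L_{k_j}|$. Using (20) for the first block, we conclude that every block $B$ met by $j$ satisfies

$$L_B\le2(L_{k_j}+\kappa f_j),\qquad L_{k_j}\le2(L_B+\kappa f_j).$$

Call $j$ *light* if $f_j\le\delta L_{k_j}$, and *heavy* otherwise. This does not depend on the random choices. If $j$ meets $B$, it follows that

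$$f_j\le\sigma_B\ \text{ if $j$ is light},\qquad f_j\ge\delta L_B/3\ \text{ if $j$ is heavy}.\tag{22}$$

**Step 3: block instances.** For $B=[k,k']$ write $\lambda=\mu_k$ and $\lambda'=\mu_{k'}$. Let $\theta_B$ be the minimum of $b(\lambda')$ and the releases of the light items of rate below $\lambda'$. Each of these numbers is at least $a(\lambda')$, so $\theta_B\ge a(\lambda')$.

A light item with rate below $\lambda'$ and $\rho_j<b(\lambda')$ meets $B$. Therefore (1) and (22) give

$$U(\theta_B)-\lambda'\theta_B\ge\Psi(\lambda')-\sigma_B .$$

Restrict to the units $(0,\theta_B]$ and the levels $\lambda'\le\lambda$. Among the items with $\rho_j<\theta_B$, keep

- the light items with $\lambda'\le\bar\gamma_j<\lambda$, at their reduced costs;
- the heavy items that meet $B$, at cost $f_j^B=\min\{f_j,\max\{w_B,L_B\}\}$.

The light items kept meet $B$, so they have $f_j\le\sigma_B$. Lemma 3 gives

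$$\mathrm{OPT}_B\ge\Psi(\lambda')-\Psi(\lambda)-\int_{\lambda'}^\lambda a-2\sigma_B=w_B-2\sigma_B .$$

The cap on heavy costs does not affect this bound, because a plan that uses a capped item costs at least $w_B$.

Let $C_B$ be the cost of the restricted model, and consider the terms that (4) adds. A light item appears there only in blocks with $\lambda\le\bar\gamma_j$. Together with its reduced cost, it is charged at most $f_j$ in total. A heavy item appears there only in blocks with $\lambda\le\lambda_j^-$, so these terms charge it at most $f_j/M$. Writing $X_j=\sum_Bf_j^B$ over the blocks that keep $j$, and using $\theta_B\ge a(\lambda')$, we obtain

$$\sum_BC_B\le\int_0^\Lambda(v_\lambda-a(\lambda))\,d\lambda+\sum_{j\text{ light}}f_jz_j+\sum_{j\text{ heavy}}\Big(X_j+\frac{f_j}M\Big)z_j.\tag{23}$$

**Step 4: the charge on heavy items.** We claim that

$$\mathbb E X_j\le(1+43/M)f_j.\tag{24}$$

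Put $q=\min\{|K_j|,40Q\}$. If $t>q/20$, then $q=|K_j|$. Each index is a cut with probability at most $1/t$, so $\mathbb E[X_j\mid t]\le(1+q/t)f_j$.

Suppose that $t\le q/20$. Let $k^*=\max K_j$, $L^*=\max\{L_{k_j},L_{k^*}\}$ and $\Delta=\tau_{k^*}-\tau_{k_j}$. By (20), the first and last blocks met by $j$ contribute at most $4tL^*$ each. The others contribute at most $\Delta$ in total. By (20) and (21),

$$(q-1)L^*/2\le\Delta\le f_j+2tL^* .$$

Hence $f_j\ge qL^*/3$ and $X_j\le f_j+10tL^*\le(1+30t/q)f_j$.

The excess factors $q/t$ and $30t/q$ form two geometric series, with sums at most $40$ and $3$. Averaging over the $M$ values of $t$ proves (24).

**Step 5: corners.** Call a level $\mu$ an *anchor* if $S(\mu)=L(W(\mu))$. A maximizer in the definition of $L(\tau)$ is an anchor, because

$$S(\mu)\le L(W(\mu))\le L(\tau)+\kappa|\tau-W(\mu)|=S(\mu).$$

As $L>0$, the open intervals with centers $W(\mu)$ and radii $S(\mu)/\kappa$, taken over all anchors, cover $[0,\mathrm{OPT}]$. By the Vitali covering lemma, there is a finite set $\mathcal A$ of anchors whose intervals are disjoint and for which

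$$\sum_{\mu\in\mathcal A}S(\mu)\ge\kappa\,\mathrm{OPT}/6 .$$

Let $\mu\in\mathcal A$, with $\mu_{k+1}<\mu\le\mu_k$. Let $B$ be the block containing $[k,k+1]$, and let $\lambda'$ be its lower level. As in (20), $L_{k''}$ is within a factor $2$ of $S(\mu)$ whenever $|k''-k|\le Q$. In particular, $S(\lambda')\le2S(\mu)$ and $w_B\le2QS(\mu)<S(\mu)/\kappa$. So different members of $\mathcal A$ lie in different blocks.

With probability at least $1-8/M\ge1/2$, none of $k+1,\dots,k+8$ is a cut. Assume this event. Then either $\lambda'=0$ or $W(\lambda')-W(\mu)\ge4S(\mu)$. Put $\theta=b(\mu)$ and

$$S_1=\sum_{i\le\theta}\big(\mu-\max\{H_i,\lambda'\}\big)^+=\int_{\lambda'}^\mu(\theta-a)^+\le w_B .$$

We must have $\lambda'-H_\theta\le\mu-\lambda'$. Otherwise $\lambda'>0$ and

$$W(\lambda')-W(\mu)\le S_1+(\mu-\lambda')\big(b(\lambda')-\theta\big)\le S(\mu)+S(\lambda')\le3S(\mu),$$

a contradiction. Comparing $S_1$ term by term with $S(\mu)-S_1=\sum_{i\le\theta}(\lambda'-H_i)^+$ now gives $S_1\ge S(\mu)/2$.

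Let $\tilde\theta=\max\{0,\theta-\lfloor\sigma_B/(\mu-\lambda')\rfloor\}$. We show that $(\tilde\theta,\mu-\lambda')$ is a corner of the block instance.

Consider a light item that meets $B$ and has $\rho_j<\tilde\theta$ and $\gamma_j<\lambda'$. Then $(\mu-\gamma_j)(\theta-\rho_j)>\sigma_B\ge f_j$, so $\bar\gamma_j\ge\mu$ by (2). This has two consequences. First, no light item of rate below $\lambda'$ is released before $\tilde\theta$, and so $\tilde\theta\le\theta_B$. Second, every kept item with $\rho_j<\tilde\theta$ whose cost was reduced has $\bar f_j\ge(\mu-\lambda')\alpha_j$, which is enough for the corner inequality.

Items whose cost is unchanged inherit the corner inequality from $(\theta,\mu)$. For capped items, its left side is at most $S_1\le w_B$. So we have a corner, and its area lies between $S_1-\sigma_B$ and $w_B$.

In all other blocks use the corner $(0,0)$. The areas $S_B$ then satisfy

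$$\mathbb E\sum_BS_B\ge\frac14\sum_{\mu\in\mathcal A}S(\mu)-6\delta\,\mathrm{OPT}\ge\Big(\frac\kappa{24}-6\delta\Big)\mathrm{OPT}.\tag{25}$$

**Step 6: summation.** Fix a point of $P^{(r')}$. Apply Proposition 1 to each block, with $\ell=QL_B$ and $w=(w_B-2\sigma_B)^+$. By (22), every heavy item kept in $B$ has $f_j^B\ge\delta L_B/3=\beta\ell$. Summing over the blocks gives

$$(1+\beta)\sum_BC_B-\frac g2\sum_{j\text{ heavy}}X_jz_j\ \ge\ (1-g-13\delta)\,\mathrm{OPT}+\frac g4\sum_BS_B .$$

Insert (23). The coefficient of a heavy $z_j$, outside the integral, is at most $(1+\beta)[(1-g/4)X_j+f_j/M]$. By (24) and $44/M\le g/4$, its expectation is at most $(1+\beta)f_j$. Taking expectations and using (25), we obtain

$$(1+\beta)C\ge\Big(1-g+\frac{\varepsilon\kappa}{96}-15\delta\Big)\mathrm{OPT}.$$

Since $\beta\le\delta$ and $16\delta=\varepsilon\kappa/192$, this gives $C\ge(1-g+\varepsilon')\mathrm{OPT}$ with $\varepsilon'=\varepsilon\kappa/192$. $\square$

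### 4.3 Strength of the MIR closures for the MMLS-WB problem

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $r(\varepsilon)$ with the following property. For all $m$ and $n$, all rational demands $d_p\ge0$ and module sizes $\alpha_t>0$, and all nonnegative costs $c,h,f$,*

$$\min\big\{\varphi(y):y\in(P^{MML})^{(r(\varepsilon))}\big\}\ \ge\ (1-\varepsilon)\min\big\{\varphi(y):y\in X^{MML}\big\}.$$

*The same $r(\varepsilon)$ works if the module sizes depend on the period, and if the constraint $s_0=0$ is added.*

*Proof.* Starting from $(0,1)$, finitely many applications of Proposition 2 give an attained pair $(r,g)$ with $g<\varepsilon$. Let $r(\varepsilon)=r$. It remains to exhibit $P^{MML}$ as a model.

Scaling $x$ and $s$ commutes with taking closures, so we may assume that the demands and sizes are integers. Put $D_p=d_1+\dots+d_p$, $D=D_m$, and $\eta_p=h_p+\dots+h_m$. Let $\Lambda=\eta_0$, and let $H_i=\eta_p$ for $D_{p-1}<i\le D_p$. Each pair $(p,t)$ with $D_{p-1}<D$ is an item. It has release $D_{p-1}$, the size of module $t$ in period $p$, setup cost $f_p^t$, and price $\gamma_p=c_p+\eta_p$.

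A plan gives a point of $X^{MML}$ of the same cost. Its purchases form $s_0$, and each batch adds one module and the corresponding production. Hence $\mathrm{OPT}\ge\min_{X^{MML}}\varphi$.

Put $v_\lambda=s_0+\sum_{p:\gamma_p>\lambda}x_p$. For $D_{q-1}<i\le D_q$, inequality (3) follows from $s_0+\sum_{p\le q}x_p\ge D_q$ and the capacity constraints. So $P^{MML}$ is a model. Eliminating $s_1,\dots,s_m$ gives

$$\varphi=\Lambda s_0+\sum_p\gamma_px_p+\sum_{p,t}f_p^tz_p^t-\sum_iH_i\ \ge\ C\quad\text{on }P^{MML}.$$

Thus $\varphi\ge(1-\varepsilon)\mathrm{OPT}$ on $(P^{MML})^{(r)}$.

If $s_0=0$ is imposed, then $h_0$ does not affect $\varphi$. Choose it so large that an optimal plan purchases nothing, and argue in the same way. $\square$

**Corollary 1.** *If $\pi y\ge\pi_0$ is valid for $X^{MML}$ and $\pi\ge0$, then $\pi y\ge(1-\varepsilon)\pi_0$ has MIR rank at most $r(\varepsilon)$. Every facet of $\operatorname{conv}(X^{MML})$ that is not defined by a capacity constraint has a defining inequality with $\pi\ge0$.*

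*Proof.* The first statement is Theorem 1 with $\varphi(y)=\pi y$. For the second, eliminate $s_1,\dots,s_m$ from a defining inequality. The coefficients of $s_0$ and $z$ are nonnegative, since these variables can be increased freely. If $x_p$ has a negative coefficient, then the capacity constraint of period $p$ is tight on the whole facet, and so it defines that facet. $\square$

## 5. Conclusion and Future Work

We proved that, for MMLS-WB with nonnegative costs and unbounded module counts, the number of MIR rounds needed for a given relative accuracy is bounded independently of the instance. Corollary 1 applies in particular to the mixed and $n$-mixed $(k,l,S,I)$ inequalities studied in [2], however many rows and modules they combine.

The following example shows that Theorem 1 fails for $\varepsilon=0$. Its argument is that of Cook, Kannan and Schrijver [7].

**Example 1.** Let $m=1$, $d_1=1090$, $\alpha=(90,99,111,364)$ and $\varphi=3s_0+\alpha z$. Neither $242$ nor $121$ is a nonnegative integer combination of $30,33,37$. Reducing modulo $3$ then shows that $\alpha z$ cannot equal $1090$ or $1091$. So the optimum is $1092$. It is attained at points $y^1,\dots,y^4$ with module vectors

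$$z^1=(0,11,0,0),\quad z^2=(11,1,0,0),\quad z^3=(1,0,9,0),\quad z^4=(0,0,0,3).$$

No integer form takes exactly two consecutive values on these vectors. Indeed, $z^1+z^2+z^3$ is divisible by $3$, so such a form would agree on $z^1,z^2,z^3$. Solving these equations shows that the common value is divisible by $3$, as is the value at $z^4$.

Let $\bar y=\frac29(y^1+y^2+y^3)+\frac13y^4$. Its module vector $\bar z$ has $\alpha\bar z=1090$. So $P^{MML}$ contains a point $y^*$ with module vector $\bar z$ and cost $1090$. Put $y(\delta)=(1-\delta)\bar y+\delta y^*$, and suppose that $y(\delta)$ lies in the $r$-th closure.

If $\pi_0<\pi\bar z<\pi_0+1$, then some $i$ has $\pi z^i\le\pi_0-1$ or $\pi z^i\ge\pi_0+2$. The midpoint $y'$ of $y(\delta)$ and $y^i$ then satisfies the disjunction. The point $y(\delta/9)=\frac29y'+\frac89\bar y-\frac19y^i$ is a convex combination of $y'$ and $y^1,\dots,y^4$. Every other split disjunction is satisfied by $y(\delta/9)$ itself. Hence $y(\delta/9)$ lies in the next closure, and the bound after $r$ rounds is at most $1092-2\cdot9^{-r}$. $\square$

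Example 1 gives $r(\varepsilon)=\Omega(\log(1/\varepsilon))$. Our upper bound is not explicit, because Lemma 1 uses compactness, and the other constants are far too large for computation. It would be of interest to know whether $r(\varepsilon)$ can be polynomial in $1/\varepsilon$.

Two further questions remain. Theorem 1 concerns full closures, and it does not provide an efficient rule for selecting the cuts. The proof also relies on unbounded module counts, through (1), and on the absence of backlogging. We do not know whether a horizon-independent bound holds when either assumption is dropped.
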